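# Short proofs and corrections of the limit theorems for surface functional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hu and Zhu (2020) stated the conditional bias and variance, the asymptotic normality and the almost sure uniform rate of the local linear estimator of a mean surface. We give short proofs from two elementary lemmas. The bias formula, and the uniform rate under their finite-moment condition, are proved with no added hypothesis. The remaining assertions are false as printed, and we give counterexamples and prove corrected versions. Asymptotic normality holds under a nondegeneracy condition, satisfied wherever the random surface has positive variance. The variance formula holds under this condition and a Lyapunov condition. The uniform rate for sub-Gaussian data holds under a stronger bound on the influence of one subject and a polynomial lower bound on the bandwidths.

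*AMS subject classifications:* primary 62G20; secondary 62G05, 62H12

*Keywords:* Asymptotic normality; Local linear smoother; Surface functional data; Uniform convergence

## 1. Introduction

Most analyses of functional data begin by estimating a mean function. For random curves, Li and Hsing [10] obtained almost sure uniform rates for the local linear estimator under sparse and dense sampling alike. Zhang and Wang [13] treated general weights and asymptotic normality. Chen, Hu and Zhu [3] extended this theory to random surfaces, each observed on a product of random times and random locations. Their main result has three parts: the conditional bias and variance (their Theorem 1), asymptotic normality (Theorem 3) and the uniform rate (Theorem 5). Their classification into nine sampling designs is derived from these.

The pointwise proofs in [3] invert the design matrix through its adjugate, separate four patterns of coinciding indices, and use a Lyapunov condition made of nine sums. The uniform proof needs a pathwise oscillation bound, truncation of each observation, recentring and Bernstein's inequality. It then uses a second concentration argument for sub-Gaussian data. Later work concerns other settings. Guo et al. [9] treat sub-Gaussian curves with comparable numbers of well-spread observations, Berger et al. [1] treat synchronous designs, and Dette and Hu [4] treat spline estimators for spatially dependent curves. We know of no other proof for the model of [3].

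Our purpose is to prove all three parts more simply. The contributions are the following.

(a) The kernel weight of a subject is a product of two independent sums. A one-line recursion therefore bounds all its moments (Lemma 1), and no index patterns have to be listed.

(b) Near a point, each random surface can be replaced by its value at that point. This gives the variance and the normal limit together, without derivatives of the densities or of the covariance.

(c) The uniform rate follows from Markov's inequality for a product of quadratics (Lemma 2). The summands need not be bounded or centred. One argument thus covers the design matrix, the random surfaces and the measurement errors, under either tail condition.

(d) Three assertions of [3] are false as printed. We give counterexamples and prove each under a corrected hypothesis, as the table shows. The conditions are defined in Section 3.

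| Assertion in [3] | Proved in | Hypothesis added |
|---|---|---|
| Theorem 1, bias | Theorem 1(i) | None |
| Theorem 1, variance | Theorem 1(ii) | (C6) and (N); false without either |
| Theorem 3 | Theorem 2 | (N); false without it |
| Theorem 5 under (D2)(a) | Theorem 3(a) | None |
| Theorem 5 under (D2)(b) | Theorem 3(b) | (C10′) replaces (C10); false with (C10) |

The tools are not new. Equivalent kernels are standard [6,11], and the final use of Lyapunov's theorem is as in [3,13]. Lemma 2 adapts the product argument of Catoni [2, Proposition 2.1] and is a relative of the Fuk–Nagaev inequalities [7]. Taking suprema over small cells is classical bracketing [12]. Bounding large terms by a $\delta$th moment and the strong law follows [3,10,13].

Section 2 fixes the notation, Section 3 proves the theorems, Section 4 gives the counterexamples and Section 5 concludes. The two lemmas are proved in Appendix A.

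## 2. Methodology

Write $x=(t,s)\in[0,1]^2$ and $X_{ijk}=(T_{ij},S_{ik})$. For $i\le n$, $j\le N_i$ and $k\le M_i$ we observe

$$Y_{ijk}=\mu(X_{ijk})+e_{ijk},\qquad e_{ijk}=U_i(X_{ijk})+\epsilon_{ijk}.\tag{1}$$

The infinite families $\{T_{ij}\}$, $\{S_{ik}\}$, $\{U_i\}$ and $\{\epsilon_{ijk}\}$ are mutually independent, and each is i.i.d. The times and locations have densities $f_T$ and $f_S$ on $[0,1]$. The measurable process $U$ has mean zero and covariance $R(x;x')$. The error $\epsilon$ has mean zero and variance $\sigma^2\in(0,\infty)$. Let $X$ denote the whole design.

The counts $N_i,M_i\ge1$, the weights $\xi_i\ge0$ and the bandwidths $h_1,h_2$ are deterministic and may depend on $n$. The weights satisfy $\sum_i\xi_iN_iM_i=1$. For a kernel $K$ and $u=(u_1,u_2)$, put $\mathcal K(u)=K(u_1)K(u_2)$ and $z(u)=(1,u_1,u_2)^\top$. With $H=h_1h_2$, define

$$u_{ijk}=\Big(\frac{T_{ij}-t}{h_1},\frac{S_{ik}-s}{h_2}\Big),\quad z_{ijk}=z(u_{ijk}),\quad W_{ijk}=\frac{\xi_i}{H}\mathcal K(u_{ijk}),\quad W_i=\sum_{j,k}W_{ijk}.$$

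These quantities depend on $x$. The weight $W_{ijk}$ vanishes unless $X_{ijk}$ lies in the *window* $[t-h_1,t+h_1]\times[s-h_2,s+h_2]$. A sum without indices runs over $i,j,k$.

The estimator $\hat\mu(x)$ is the first coordinate of the minimizer $\beta$ of $\sum W_{ijk}(Y_{ijk}-\beta^\top z_{ijk})^2$. Let $D=\sum W_{ijk}z_{ijk}z_{ijk}^\top$, and set $\hat\mu(x)=0$ if $D$ is singular. Otherwise least squares reproduces affine functions, so

$$\hat\mu(x)-\mu(x)=\sum\ell_{ijk}(\rho_{ijk}+e_{ijk}),\qquad \ell_{ijk}=W_{ijk}\,(1,0,0)D^{-1}z_{ijk},\tag{2}$$

where $\rho_{ijk}=\mu(X_{ijk})-\mu(x)-\nabla\mu(x)\cdot(X_{ijk}-x)$.

The conditions on the sampling design will be expressed through

$$w_i=\xi_iN_iM_i,\qquad d_i=\xi_i\Big(N_i-1+\frac1{h_1}\Big)\Big(M_i-1+\frac1{h_2}\Big),\qquad Q_n=\sum_iw_id_i.\tag{3}$$

Multiplying out shows that $Q_n$ is exactly the four-term sum of that name in [3]. We may assume $h_1,h_2\le1/2$. Then $w_i\le d_i$, and $\sum_iw_i=1$ gives $Q_n\ge1/n$.

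## 3. Theoretical results

Let $\sigma_K^2=\int v^2K(v)\,dv$ and $\|K\|^2=\int K(v)^2dv$. The letter $C$ denotes constants that do not depend on $n$, $i$ or the moment order $p$. Assumptions keep their labels from [3].

### 3.1. Conditional bias and conditional variance

Fix $x\in(0,1)^2$. Put $f=f_T(t)f_S(s)$, $\kappa_1=\|K\|^2/\{h_1f_T(t)\}$ and $\kappa_2=\|K\|^2/\{h_2f_S(s)\}$. Define

$$\begin{aligned}
B_n&=\tfrac12\sigma_K^2\{h_1^2\mu_{tt}(x)+h_2^2\mu_{ss}(x)\},\\
\Gamma_n&=\sum_i\xi_i^2N_iM_i\{R(x;x)(N_i-1+\kappa_1)(M_i-1+\kappa_2)+\sigma^2\kappa_1\kappa_2\},\\
\hat\Gamma_n&=f^{-2}\sum_i\Big\{R(x;x)W_i^2+\sigma^2\sum_{j,k}W_{ijk}^2\Big\}.
\end{aligned}$$

In the notation of [3], $B_n=B_{1n}+B_{2n}$ and $\Gamma_n=A_{1n}+A_{2n}+A_{3n}+A_{4n}$.

**Assumption 1.**

- (A) $K$ is a symmetric probability density that is Lipschitz on $[-1,1]$ and zero elsewhere.
- (B) $f_T$ and $f_S$ are continuous and positive on $[0,1]$, $\mu\in C^2([0,1]^2)$, and $R$ is continuous.
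- (C1) $h_1,h_2\to0$.
- (C2) $Q_n\to0$.
- (C6) $\sum_iw_id_i^2=o(Q_n^{3/2})$.
- (N) $Q_n=O(\Gamma_n)$.

**Remark 1.** Our (B) is weaker than that of [3], while (A), (C1) and (C2) are the same. Condition (N) is new, and it holds whenever $R(x;x)>0$.

Condition (C6) is equivalent to the condition $G_n=o(Q_n^{3/2})$ of [3]. Indeed, $(N-1)(N-2)+(N-1)/h+1/h^2$ lies between $1/3$ and $1$ times $(N-1+1/h)^2$. Multiplying two such expressions produces the nine sums whose maximum is $G_n$.

**Theorem 1** (Conditional bias and conditional variance). *Let $x\in(0,1)^2$ and assume (A), (B), (C1) and (C2).*

*(i) We have*

$$\mathrm E\{\hat\mu(x)-\mu(x)\mid X\}=B_n+o_p(h_1^2+h_2^2),\tag{4}$$

$$\mathrm{Var}\{\hat\mu(x)\mid X\}=\hat\Gamma_n+o_p(Q_n),\qquad \mathrm E\hat\Gamma_n=\Gamma_n\{1+o(1)\}.\tag{5}$$

*(ii) If (C6) and (N) also hold, then $\mathrm{Var}\{\hat\mu(x)\mid X\}=\Gamma_n\{1+o_p(1)\}$.*

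**Proof.** Let $g$ be a polynomial. The mean of $\sum W_{ijk}g(u_{ijk})$ is $\int\mathcal K(u)g(u)f_T(t+h_1u_1)f_S(s+h_2u_2)\,du$. Its variance is $O(Q_n)$, by Lemma 1 and the independence of the subjects. Hence

$$\sum W_{ijk}g(u_{ijk})\to_pf\int\mathcal Kg.\tag{6}$$

In particular $D\to_pf\,\mathrm{diag}(1,\sigma_K^2,\sigma_K^2)$. We may therefore work on the $X$-measurable event that $D$ is invertible. Since $|z_{ijk}|\le\sqrt3$ in the window, there is an $X$-measurable $\theta_n=o_p(1)$ with

$$|\ell_{ijk}-W_{ijk}/f|\le\theta_nW_{ijk}\quad\text{for all }i,j,k.\tag{7}$$

Uniformly in the window, Taylor's formula with $u=u_{ijk}$ gives

$$\rho_{ijk}=\tfrac12\{h_1^2\mu_{tt}(x)u_1^2+2H\mu_{ts}(x)u_1u_2+h_2^2\mu_{ss}(x)u_2^2\}+o(h_1^2+h_2^2).$$

By (2) the conditional bias is $\sum\ell_{ijk}\rho_{ijk}$, so (6) and (7) yield (4).

Next replace each surface by its value at $x$, and write

$$\hat\mu(x)-\mathrm E\{\hat\mu(x)\mid X\}=L_n+\Delta_n,\qquad L_n=f^{-1}\sum W_{ijk}\{U_i(x)+\epsilon_{ijk}\}.\tag{8}$$

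The $(i,j,k)$ term of $\Delta_n$ is

$$(\ell_{ijk}-W_{ijk}/f)e_{ijk}+(W_{ijk}/f)\{U_i(X_{ijk})-U_i(x)\}.$$

Given $X$, this term has mean zero. By (7) and the continuity of $R$, its conditional $L^2$ norm is at most $\{C\theta_n+o(1)\}W_{ijk}$, uniformly in $i,j,k$. Apply Minkowski's inequality within subjects, conditional independence between them, and Lemma 1. This gives

$$\mathrm E(\Delta_n^2\mid X)\le o_p(1)\sum_iW_i^2=o_p(Q_n).\tag{9}$$

As $\mathrm{Var}(L_n\mid X)=\hat\Gamma_n=O_p(Q_n)$, the Cauchy–Schwarz inequality gives the first half of (5).

The variable $h_1^{-1}K\{(T_{ij}-t)/h_1\}$ has mean $\sim f_T(t)$ and second moment $\sim\kappa_1f_T(t)^2$. Its sum over $j$ therefore has second moment $\sim f_T(t)^2N_i(N_i-1+\kappa_1)$, uniformly in $i$. The same computation applies to the locations. Independence of times and locations gives

$$\mathrm EW_i^2\sim f^2\xi_i^2N_iM_i(N_i-1+\kappa_1)(M_i-1+\kappa_2),\qquad \mathrm EW_{ijk}^2\sim f^2\xi_i^2\kappa_1\kappa_2.$$

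This proves the second half of (5).

For (ii) we use the inequality of von Bahr and Esseen [8]: independent centred variables satisfy $\mathrm E|\sum_i\zeta_i|^{3/2}\le2\sum_i\mathrm E|\zeta_i|^{3/2}$. The $i$th summand of $\hat\Gamma_n$ lies in $[0,CW_i^2]$. By Lemma 1 and (C6),

$$\mathrm E|\hat\Gamma_n-\mathrm E\hat\Gamma_n|^{3/2}\le C\sum_iw_id_i^2=o(Q_n^{3/2}).$$

Now (5) and (N) give (ii). □

### 3.2. Asymptotic normality

**Assumption 2.**

- (D1) $\sup_x\mathrm E|U(x)|^3<\infty$ and $\mathrm E|\epsilon|^3<\infty$.

**Theorem 2** (Asymptotic normality). *Let $x\in(0,1)^2$ and assume (A), (B), (C1), (C2), (C6), (D1) and (N). Then*

$$\Gamma_n^{-1/2}\{\hat\mu(x)-\mu(x)-B_n+o_p(h_1^2+h_2^2)\}\to_L\mathcal N(0,1).\tag{10}$$

**Proof.** The variable $L_n$ is a sum of $n$ independent centred terms, and its variance is $\mathrm E\hat\Gamma_n\sim\Gamma_n$. By Lemma 1, their absolute third moments sum to at most $C\sum_iw_id_i^2=o(\Gamma_n^{3/2})$. Lyapunov's theorem gives $\Gamma_n^{-1/2}L_n\to_L\mathcal N(0,1)$. By (9) and (N), $\Delta_n=o_p(\Gamma_n^{1/2})$. Combining (8) and (4) proves (10). □

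Condition (C7) of [3], which amounts to $h_1^6+h_2^6=o(Q_n)$, is not needed.

### 3.3. Uniform convergence

Let $U^*=\sup_x|U(x)|$ and $r_n=(Q_n\ln n)^{1/2}$.

**Assumption 3.**

- (C8) $r_n\to0$.
- (C9) $\max_iw_i\le C/n$.
- (C10′) $(\ln n)^3\max_id_i=o(Q_n^{1/2})$, and $H\ge n^{-C}$ for large $n$.
- (D2)(a) For some $\delta>2$, $\mathrm EU^{*\delta}+\mathrm E|\epsilon|^\delta<\infty$ and $\Lambda_n:=nH^2Q_n(n/\ln n)^{1-2/\delta}\to\infty$.
- (D2)(b) $(\mathrm EU^{*p})^{1/p}+(\mathrm E|\epsilon|^p)^{1/p}\le C\sqrt p$ for all $p\ge1$.

**Remark 2.** Conditions (C8), (C9) and (D2)(a) are those of [3]. Our (D2)(b) is the usual moment form of sub-Gaussianity, and it follows from the bounds on moment generating functions in [3]. Read literally, those bounds force $\mathrm EU^*=0$, which we do not require. Condition (C10′) replaces (C10) of [3], which reads $(\ln n)\max_iw_id_i=o(Q_n)$.

**Remark 3.** Call a design balanced if $N_i/N_{i'}$, $M_i/M_{i'}$ and $\xi_i/\xi_{i'}$ are uniformly bounded. Then $d_i\asymp Q_n$ uniformly in $i$. In this case (C6) follows from (C2), and the first part of (C10′) reduces to $Q_n(\ln n)^6\to0$.

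**Theorem 3** (Uniform convergence). *Assume (A), (B), (C1) and (C8). Assume also either*

*(a) (C9) and (D2)(a), or*

*(b) (C10′) and (D2)(b).*

*Then*

$$\sup_{x\in[0,1]^2}|\hat\mu(x)-\mu(x)|=O(h_1^2+h_2^2+r_n)\quad a.s.\tag{11}$$

**Proof.** *Step 1: reduction.* Let $g$ be a polynomial, and take either $\eta_{ijk}\equiv1$ or $\eta_{ijk}\equiv e_{ijk}$. Put $V_i(x)=\sum_{j,k}W_{ijk}g(u_{ijk})\eta_{ijk}$. It suffices to show that, almost surely for large $n$,

$$\sup_x\sum_i\{V_i(x)-\mathrm EV_i(x)\}\le Cr_n.\tag{12}$$

Indeed, applying (12) to $\pm g$ gives $D=\mathrm ED+O(r_n)$ and $\sum W_{ijk}z_{ijk}e_{ijk}=O(r_n)$, uniformly in $x$. At least one quadrant of each window lies in $[0,1]^2$. So $\mathrm ED$ dominates $(\min f_T)(\min f_S)\int\mathcal Kzz^\top$, where the integral is over the corresponding quadrant of $[-1,1]^2$. This is one of four fixed positive definite matrices. Also, the entries of $\mathrm ED$ are bounded. Hence $D^{-1}$ and $\sum W_{ijk}=D_{11}$ are eventually bounded uniformly in $x$. Since $|\rho_{ijk}|\le C(h_1^2+h_2^2)$ in the window, (2) gives (11).

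*Step 2: one bound for both cases.* Partition $[0,1]^2$ into squares $J$ of side $b=1/\lceil n/H^2\rceil$. For some fixed $\gamma$ and large $n$, there are at most $n^\gamma$ squares. In case (b) this follows from (C10′). In case (a) it holds because $\Lambda_n\to\infty$ forces $nH\to\infty$.

Put $V_i(J)=\sup_{x\in J}V_i(x)$. As $x$ ranges over $J$, the bounded quantity $(\mathcal Kg)(u_{ijk})$ oscillates by at most $Cb/H$, unless $u_{ijk}$ meets the boundary of $[-1,1]^2$. That event has probability at most $Cb$. Since $\mathrm E(|\eta_{ijk}|\mid X)\le C$ and $\sum_iw_i=1$,

$$\sum_i\mathrm E\{V_i(J)-V_i(x)\}\le Cb/H^2\le C/n\le Cr_n\qquad(x\in J).$$

Because $b\le\min(h_1,h_2)$, Lemma 1 applies to $V_i(J)$ and gives $\sum_i\mathrm EV_i(J)^2\le CQ_n$.

Apply Lemma 2 in each square with $\tau=r_n/\ln n$ and $\lambda=(\gamma+2)\ln n$, noting that $Q_n/\tau=r_n$. The total failure probability is at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely for large $n$, the left side of (12) is at most $Cr_n+Z_n$, where

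$$Z_n=\max_J\sum_iV_i(J)\,\mathbf 1\{V_i(J)>\tau\}.$$

*Step 3: the remainder.* In case (a), (C9) gives $V_i(J)\le CF_i/(nH)$, where

$$F_i=1+\sup_x|U_i(x)|+\sup_{N\ge1}\frac1N\sum_{j\le N}\ \sup_{M\ge1}\frac1M\sum_{k\le M}|\epsilon_{ijk}|.$$

The $F_i$ are i.i.d. and do not depend on $n$. For i.i.d. $\zeta_l\ge0$, Doob's inequality [5] for the reverse martingale of sample means states that

$$\mathrm E\sup_m\Big(\frac1m\sum_{l\le m}\zeta_l\Big)^\delta\le\Big(\frac{\delta}{\delta-1}\Big)^\delta\mathrm E\zeta_1^\delta.$$

Two applications give $\mathrm EF_1^\delta<\infty$. By the strong law,

$$Z_n\le\tau^{1-\delta}\sum_i\Big(\frac{CF_i}{nH}\Big)^\delta=O\{n\tau(nH\tau)^{-\delta}\}=O(r_n\Lambda_n^{-\delta/2})=o(r_n)\quad a.s.$$

In case (b), take $p=\lceil(\gamma+3)\ln n\rceil$. Then $p^{5/2}\max_id_i/\tau\to0$ by (C10′). For large $n$, Markov's inequality, Lemma 1 and $w_i\le d_i$ give

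$$\Pr(Z_n\ne0)\le n^\gamma\sum_i(Cp^{5/2}d_i/\tau)^p\le n^{\gamma+1}\exp(-p)\le n^{-2}.$$

So $Z_n=0$ for large $n$, almost surely. This proves (12) in both cases. □

## 4. Counterexamples

One design shows that none of the added hypotheses in the table of Section 1 can simply be omitted. Let $N_i=M_i=i$ and $\xi_i=1/(ni^2)$, which is the SDW scheme of [3]. Take uniform times and locations, the Epanechnikov kernel and $\mu=0$. Let $\epsilon$ be a symmetric random sign. Let $U$ be the constant surface equal to $a$ times a symmetric random sign, where $a\in\{0,1\}$. For $h_1=h_2=n^{-\alpha}$ with $0<\alpha<1$,

$$w_i=\frac1n,\qquad d_i\asymp\frac1n+\frac{n^{2\alpha-1}}{i^2},\qquad Q_n\asymp\frac1n+n^{2\alpha-2}.$$

Conditions (A), (B), (C1), (C2), (C8), (C9) and (D1) hold as stated in [3].

### 4.1. The variance formula without (C6)

Take $a=1$ and $\alpha=3/4$, and fix an interior $x$. Then (N) holds and $\Gamma_n\asymp Q_n\asymp n^{-1/2}$. For each fixed $m$, we have $W_1=\dots=W_m=0$ with probability tending to one. By Lemma 1,

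$$\sum_{i>m}\mathrm EW_i^2\le C(n^{-1}+n^{-1/2}/m).$$

Letting $n\to\infty$ and then $m\to\infty$ gives $\hat\Gamma_n=o_p(\Gamma_n)$. By (5), $\mathrm{Var}\{\hat\mu(x)\mid X\}=o_p(\Gamma_n)$. This contradicts Theorem 1 of [3].

### 4.2. The variance formula and normality without (N)

Take $a=0$ and $\alpha=1/3$. Then $Q_n\asymp n^{-1}$ and $\sum_iw_id_i^2\asymp n^{-5/3}$, so (C6) and (C7) hold. However, $\Gamma_n\asymp n^{-4/3}=h_1^4$. By (7),

$$\mathrm{Var}\{\hat\mu(x)\mid X\}=\sum\ell_{ijk}^2\le(1+\theta_n)^2\sum W_{ijk}^2.$$

The subjects $i>m$ contribute at most $C\Gamma_n/m$ to the mean of the last sum. As in Section 4.1, the conditional variance is therefore $o_p(\Gamma_n)$. Since $\mu=0$, the left side of (10) tends to zero in probability, whichever $o_p(h_1^2+h_2^2)$ term is used. This contradicts Theorem 3 of [3].

### 4.3. The sub-Gaussian uniform rate under (C10)

Take $a=0$ and $1/4<\alpha<1/2$. Then $Q_n\asymp n^{-1}$, and both (C10) and the printed form of (D2)(b) hold. Thus every hypothesis of Theorem 5 of [3] is satisfied.

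Condition on the first subject and take $x=X_{111}$, which is almost surely interior. That subject has weight $W_1=K(0)^2n^{2\alpha-1}\to0$. The other subjects are independent of $x$, and $\sum_{i\ge2}w_i\to1$. So (6) and (7) remain valid, with $f=1$. The other subjects contribute conditional variance at most $(1+\theta_n)^2\sum_{i\ge2}W_i^2=O_p(n^{-1})$. Hence

$$\hat\mu(X_{111})=K(0)^2n^{2\alpha-1}\epsilon_{111}\{1+o_p(1)\}+O_p(n^{-1/2}).$$

This is of larger order than $h_1^2+h_2^2+r_n\asymp(\ln n/n)^{1/2}$, so (11) fails even in probability. For $\alpha<1/4$, (C10′) holds and Theorem 3(b) applies. Thus (C10′) gives the correct threshold exponent in this family.

The step that fails in [3] is the bound $\ln\mathrm E\exp(yV)\le y^2\mathrm{Var}(V)$, used whenever the right side is small. It does not hold uniformly over centred variables that are large with small probability.

## 5. Conclusion

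The limit theory for the mean of a surface functional model rests on one moment bound and one application of Markov's inequality. The moment bound also identifies $d_i$ as the scale of a subject's contribution when its data meet the window. Conditions (C6) and (C10′) compare this scale with $Q_n^{1/2}$. We do not claim that the power of the logarithm in (C10′) is optimal.

## Appendix A

### Lemmas

**Lemma 1.** *Let $f_T$ and $f_S$ be bounded. Fix $i$, a point $(t,s)$ and an integer $p\ge1$. Suppose that $\mathrm E(|\eta_{jk}|^p\mid X)\le m^p$ for all $j,k$, and that*

$$|V|\le\frac{\xi_i}{H}\sum_{j,k}\mathbf 1\{|T_{ij}-t|\le2h_1,\ |S_{ik}-s|\le2h_2\}\,|\eta_{jk}|.$$

*Then $\mathrm E|V|^p\le(Cmp^2)^p\,w_id_i^{p-1}$, where $C$ depends only on $f_T$ and $f_S$.*

**Proof.** Let $I_j=h_1^{-1}\mathbf 1\{|T_{ij}-t|\le2h_1\}$ and $A=\sum_jI_j$. Define $A'$ in the same way from the locations. Conditional Minkowski's inequality and independence give $\mathrm E|V|^p\le(m\xi_i)^p\,\mathrm EA^p\,\mathrm EA'^p$.

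We have $I_j\le1/h_1$ and $\mathrm EI_j\le c:=4\sup f_T$, where $c\ge1$. For $l\ge1$, multiply a term $I_{j_1}\cdots I_{j_l}$ of $A^l$ by $A$. At most $l$ terms of $A$ repeat an index. The others, at most $N_i-1$ in number, are independent of the product. Hence

$$\mathrm EA^{l+1}\le\{l/h_1+c(N_i-1)\}\,\mathrm EA^l.$$

Starting from $\mathrm EA\le cN_i$, we obtain $\mathrm EA^p\le(cp)^pN_i(N_i-1+1/h_1)^{p-1}$. Multiply by the corresponding bound for $A'$ and use (3). □

**Lemma 2** (after Catoni [2]). *Let $V_1,\dots,V_n$ be independent and square integrable, and let $\tau,\lambda>0$. With probability at least $1-\exp(-\lambda)$,*

$$\sum_i(V_i-\mathrm EV_i)\le\tau\lambda+\frac1\tau\sum_i\mathrm EV_i^2+\sum_iV_i\mathbf 1\{V_i>\tau\}.$$

**Proof.** The quadratic $\psi(y)=1+y+y^2$ is positive. It is at least $\exp(y)$ for $y\le1$, and at least $1$ for $y>1$. Thus

$$y\le\ln\psi(y)+y\mathbf 1\{y>1\}\qquad(y\in\mathbb R).\tag{13}$$

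By independence, the positive variable $\Pi=\prod_i\psi(V_i/\tau)$ satisfies

$$\ln\mathrm E\Pi\le\sum_i(\mathrm EV_i/\tau+\mathrm EV_i^2/\tau^2).$$

By Markov's inequality, $\ln\Pi\le\lambda+\ln\mathrm E\Pi$ with probability at least $1-\exp(-\lambda)$. Sum (13) over $y=V_i/\tau$ and multiply by $\tau$. □

## References

[1] M. Berger, P. Hermann, H. Holzmann, From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis, arXiv:2306.04550.

[2] O. Catoni, Challenging the empirical mean and empirical variance: A deviation study, Ann. Inst. Henri Poincaré Probab. Stat. 48 (2012) 1148–1185.

[3] Z. Chen, J. Hu, H. Zhu, Surface functional models, J. Multivariate Anal. 180 (2020) 104664.

[4] H. Dette, Q. Hu, Mean estimation in spatial functional data, arXiv:2610.31949.

[5] J.L. Doob, Stochastic Processes, Wiley, New York, 1953.

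[6] J. Fan, I. Gijbels, Local Polynomial Modelling and Its Applications, Chapman & Hall, 1996.

[7] D.Kh. Fuk, S.V. Nagaev, Probability inequalities for sums of independent random variables, Theory Probab. Appl. 16 (1971) 643–660.

[8] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.

[9] S. Guo, D. Li, X. Qiao, Y. Wang, From sparse to dense functional data in high dimensions: Revisiting phase transitions from a non-asymptotic perspective, arXiv:2306.00476.

[10] Y. Li, T. Hsing, Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data, Ann. Statist. 38 (2010) 3321–3351.

[11] D. Ruppert, M.P. Wand, Multivariate locally weighted least squares regression, Ann. Statist. 22 (1994) 1346–1370.

[12] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

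[13] X. Zhang, J.-L. Wang, From sparse to dense functional data and beyond, Ann. Statist. 44 (2016) 2281–2321.
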